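\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}

\def\cA{{\mathscr A}}
\def\cE{{\mathscr E}}
\def\cF{{\mathscr F}}
\def\cR{{\mathscr R}}
\def\cX{{\mathscr X}}
\def\cC{{\mathcal C}}
\def\eps{\varepsilon}
\def\lra{\longrightarrow}
\def\wt{\widetilde}
\def\Ind#1{{\mathbf 1}_{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Transient price impact in target zone models\\
and a weighted Wiener--Hopf factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1cm}

\begin{abstract}
We study an investor who trades only when the price, a reflected Brownian
motion with drift, is at the barrier of a target zone. Neuman and Schied
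charge such an investor a temporary impact cost measured in local time. We
ask whether this cost arises from transient price impact. For linear impact
with a bounded, completely monotone kernel that vanishes at infinity, we show
that the expected cost of a strategy is exactly the local-time cost of a
filtered strategy. The filter solves a weighted Wiener--Hopf equation. This
yields the optimal strategy for an exponentially distributed horizon and
constant penalties. For a fixed horizon and fast decay, the cost of each
bounded local-time trading rate converges to the Neuman--Schied functional,
but minimization need not commute with this limit. Along subsequences, the
minimal costs and nearly optimal inventories converge to those of the same
functional with its impact term multiplied by a factor
$\theta\in[1/\sqrt2,1]$. Exponential decay gives $\theta=1/\sqrt2$. We
characterize the case $\theta=1$; among the rescaled kernels
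$(1+t)^{-\alpha}$, it occurs only for $\alpha=1/2$. For exponential decay and
costs of order $p\ge2$, the factor is $\Gamma(p+1)^{-1/2}$.
\end{abstract}

\section{Introduction}

In a \emph{target zone}, a monetary authority prevents an exchange rate from
crossing a given level. Since Krugman~\cite{Krugman}, such rates have been
described by reflected diffusions. A buyer gets the best price at a lower
barrier, and Neuman and Schied~\cite{NS} studied an investor who trades only
there. Their strategies have the form $dX_t=\xi_t\,dL_t$, where $L$ is the
local time at the barrier, and the impact cost is $\int|\xi_t|^p\,dL_t$. They
obtained this cost from a random walk approximation with temporary impact of
Almgren--Chriss type~\cite{AC}, and they solved the resulting control problem
with a catalytic superprocess. Belak, Muhle-Karbe, and Ou~\cite{BMO} later
allowed trading at all prices, again with temporary impact, and found that
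trading concentrates near the barrier when inventory costs are small.

Temporary impact is an idealization of \emph{transient price impact}, under
which the effect of an order fades according to a decay kernel $G$.
Exponential kernels describe a resilient order book~\cite{OW,AFS}, whereas
empirical work points to power laws~\cite{BGPW}. When trading is possible at
all times, the idealization is supported by a theorem of Kallsen and
Muhle-Karbe~\cite{KMK}. They showed that the Obizhaeva--Wang cost of a smooth
strategy approaches the Almgren--Chriss cost as resilience grows, and that
the Almgren--Chriss optimizers remain asymptotically optimal within a class
of tracking strategies.

In this work we ask the corresponding question at the barrier. \emph{Is the
control problem of~\cite{NS} the limit of problems with transient impact, and
is its optimal strategy nearly optimal in them?} The difficulty is that the
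trading times form a random Cantor set, which is revealed only as time
passes. On a deterministic compact set of trading times, optimal execution is
a capacity problem; see Gatheral, Schied, and Slynko~\cite{GSS}. Capacities
of the Brownian zero set are known up to random constants~\cite{PPS}, but
they describe an investor who knows this set in advance. Execution with
random resilience in discrete time is studied in~\cite{AKU}, and execution at
Poisson times in~\cite{HMP}. We know of no earlier treatment of transient
impact on the level set of a diffusion.

Our starting point, in Section~\ref{sec-factor}, is an exact identity. To
every bounded, completely monotone kernel $G$ with $G(\infty)=0$ there
corresponds a completely monotone kernel $K$ such that
\[
E\bigg[\frac12\iint G(|t-s|)\,dX_s\,dX_t\bigg]
=E\bigg[\int_0^\infty\Big(\int_{[0,t]}K(t-s)\,dX_s\Big)^2dL_t\bigg]
\]
for all adapted $X$ that trade only at the barrier and have square-integrable
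total variation. With a variant of this identity, the liquidation problem
with an exponential horizon and constant penalties is solved by completing a
square.

In Section~\ref{sec-limit} we fix the horizon and let the impact decay ever
faster. The limiting problem is then of the form studied in~\cite{NS}, so
that the catalytic superprocess describes its solution. Its impact
coefficient, however, is in general smaller than the one obtained by passing
to the limit for a fixed strategy. The two differ by a factor of at most
$\sqrt2$, and exponential decay attains this bound. We give a necessary and
sufficient condition for the two coefficients to agree. Among power laws it
singles out the decay $t^{-1/2}$, which is also the decay produced by the
latent order book model of~\cite{DBMB}. Section~\ref{sec-nonlinear} treats
nonlinear impact with exponential decay, for all exponents $p\ge2$ considered
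in~\cite{NS}. All proofs are given in Section~\ref{sec-proofs}.

\section{Statement of Results}

Let $B$ be a Brownian motion on a filtered probability space
$(\Omega,\cF,(\cF_t),P)$ that satisfies the usual conditions. The unaffected
price is reflected at a lower barrier $c$,
\[
S_t=z+\sigma B_t+bt+L_t,\qquad z\ge c,\quad\sigma>0,\quad b\in\mathbb R.
\]
We use the reflection term $L$ as the local time at $c$. It increases only on
the closed set $Z:=\{t\ge0\,|\,S_t=c\}$. As in~\cite{NS}, the investor has no
influence on $S$. Reflecting geometric Brownian motion is covered by taking
logarithms~\cite[Lemma 3.3]{NS}. We write $E_c$ for the expectation when
$z=c$. Classical formulas for the running maximum of Brownian motion with
drift give $E_c[L_t]=\int_0^tq(s)\,ds$, where, for $t,\lambda>0$,
\[
q(t)=E\Big[\Big(\frac{\sigma B_1}{\sqrt t}-b\Big)^+\Big],\qquad
\int_0^\infty e^{-\lambda t}q(t)\,dt=\frac1{\Psi(\lambda)},\qquad
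\Psi(\lambda)=\frac{b+\sqrt{b^2+2\sigma^2\lambda}}{\sigma^2}.
\]
The function $q$ is positive, continuous, and nonincreasing, and
$|q(t)-a_0t^{-1/2}|\le|b|$ with $a_0:=\sigma/\sqrt{2\pi}$. The function
$\Psi$ is increasing and subadditive, and
$\Psi(\lambda)\sim\sqrt{2\lambda}/\sigma$ as $\lambda\to\infty$.

A \emph{strategy} is an adapted, right-continuous process $X$ of locally
finite variation such that $X_{0-}=x_0$ and $dX$ is carried by $Z$. Block
trades and trades in both directions are allowed. A \emph{decay kernel} is a
function
\[
G(t)=\int_{[0,\infty)}e^{-\lambda t}\,m(d\lambda),\qquad t\ge0,
\]
where $m\ne0$ is a finite nonnegative measure. Equivalently, $G$ is bounded,
completely monotone, and not identically zero. We call $m$ the Bernstein
measure of $G$. The cost of $X$ under linear transient impact is, as
in~\cite{GSS},
\[
\cC_G(X):=\frac12\iint G(|t-s|)\,dX_s\,dX_t.
\]
We write $(K*dX)_t:=\int_{[0,t]}K(t-s)\,dX_s$. Here $K(0):=K(0+)$ may be
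infinite. This is harmless in integrals against $dL$, which does not charge
the jump times of $X$.

\subsection{Factorization of the cost and solution of the control problem}
\label{sec-factor}

Let $\zeta$ be an exponential time with rate $\delta\ge0$ that is independent
of $\cF_\infty$, with $\zeta=\infty$ if $\delta=0$. One can think of $\zeta$
as the time at which the target zone is abandoned. Let $\cA_\zeta$ be the
class of strategies, stopped at $\zeta$, whose total variation up to $\zeta$
is square integrable.

\begin{theorem}\label{thm-factor}
Let $G$ be a decay kernel, and suppose that $\delta>0$ or $G(\infty)=0$. Then
there is a unique completely monotone function $K$ on $(0,\infty)$ such that
\begin{equation}\label{WH}
G(t)=2\int_0^\infty K(r)K(r+t)\,e^{-\delta r}q(r)\,dr,\qquad t>0.
\end{equation}
For every $X\in\cA_\zeta$,
\begin{equation}\label{isometry}
E[\,\cC_G(X)\,]=E\bigg[\int_0^\zeta(K*dX)_t^2\,dL_t\bigg].
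\end{equation}
\end{theorem}

We call $K$ the \emph{factor} of $G$. Without the weight
$e^{-\delta r}q(r)$, equation~\eqref{WH} would be the classical Wiener--Hopf
factorization. In terms of the Bernstein measure $n$ of $K$, it reads
\begin{equation}\label{scaling}
m(d\lambda)=2n(d\lambda)\int\frac{n(d\lambda')}{\Psi(\delta+\lambda+\lambda')}.
\end{equation}
For a finite sum of exponentials, this is the problem of scaling a symmetric
positive matrix to prescribed row sums~\cite{Sinkhorn,MO}.

Now let $\delta>0$ and let $\phi,\varrho\ge0$ be constants with
$\gamma:=\varrho+\phi/\delta>0$. We consider the cost-risk functional
\begin{equation}\label{random cost}
E\bigg[\,\cC_G(X)+\phi\int_0^\zeta X_t^2\,dt+\varrho X_\zeta^2\,\bigg].
\end{equation}

\begin{theorem}\label{thm-solution}
Let $G$ be a decay kernel with $G(\infty)=0$, let $K$ be the factor of
$G+2\gamma$, and put $\kappa:=K(\infty)$. Then~\eqref{random cost} has a
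unique minimizer $X^*$ in $\cA_\zeta$. It is characterized by
\[
(K*dX^*)_t=-\kappa x_0\qquad\text{for $dL$-a.e.~$t\le\zeta$, $P$-a.s.}
\]
The strategy $X^*$ is monotone and does not change sign. The minimal cost is
\[
x_0^2\Big(\gamma-\frac{\kappa^2}{\Psi(\delta)}\,e^{-\Psi(\delta)(z-c)}\Big).
\]
\end{theorem}

Thus the investor should track the impact of past orders as if it decayed
according to $K$ rather than $G$, and should hold this quantity constant at
the barrier.

\subsection{Fast decay and the effective temporary price impact}
\label{sec-limit}

We now fix $T>0$ and recall the problem solved in~\cite{NS}. Let $p\ge2$, let
$\phi\ge0$ be a bounded measurable function, and let $\varrho\ge0$ be a
bounded continuous function. Let $\cX$ be the class of progressively
measurable $\xi$ with $\int_0^T|\xi_t|\,dL_t<\infty$ a.s., and put
$X^\xi_t:=x_0+\int_0^{t\wedge T}\xi_s\,dL_s$. For $\theta>0$ we define
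\begin{align*}
\cR(X)&:=E\bigg[\int_0^T\phi(S_t)|X_t|^p\,dt+\varrho(S_T)|X_T|^p\bigg],\\
I_\theta(\xi)&:=\theta E\bigg[\int_0^T|\xi_t|^p\,dL_t\bigg]+\cR(X^\xi).
\end{align*}
Put $\beta:=1/(p-1)$. Let $Y$ be the catalytic superprocess with motion $S$,
branching functional $L$, and branching mechanism $v^{1+\beta}/\beta$, and let
\[
u_\theta(t,z):=-\theta\log\mathbb E_{\delta_z}\Big[\exp\Big(-\frac1\theta
\int_0^t\langle\phi,Y_s\rangle\,ds-\frac1\theta\langle\varrho,Y_t\rangle\Big)\Big].
\]
By~\cite[Theorem 2.2]{NS}, applied to $\phi/\theta$ and $\varrho/\theta$, the
functional $I_\theta$ has a $dL\otimes P$-a.e.~unique minimizer $\xi^\theta$
in $\cX$. This minimizer is bounded, and
\[
I_\theta(\xi^\theta)=|x_0|^pu_\theta(T,z),\qquad
X^{\xi^\theta}_t=x_0\exp\bigg(-\int_0^t
\Big(\frac{u_\theta(T-s,c)}\theta\Big)^\beta dL_s\bigg).
\]

Let $\cA_T$ be the class of strategies that are constant on $[T,\infty)$ and
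whose total variation is in $L^p(P)$. Put
$\|X\|:=E[\int_0^T|X_t|^p\,dt+|X_T|^p]^{1/p}$. We say that a sequence of
functionals $J_j$ on $\cA_T$ has the \emph{effective coefficient} $\theta$ if
\[
\inf_{\cA_T}J_j\lra|x_0|^pu_\theta(T,z)
\]
and if $\|X^j-X^{\xi^\theta}\|\to0$ for all $X^j\in\cA_T$ with
$J_j(X^j)-\inf J_j\to0$.

For the rest of this subsection we take $p=2$. Let $G_j$ be decay kernels
with $G_j(\infty)=0$ and
\begin{equation}\label{fast}
\int_0^tG_j(s)q(s)\,ds\lra1\qquad\text{for every $t>0$.}
\end{equation}
This condition says that the impact felt at later visits to the barrier
becomes instantaneous and has total size one. Let $K_j$ be the factor of
$G_j$ for $\delta=0$, and define
\[
J_j(X):=E[\,\cC_{G_j}(X)\,]+\cR(X),\qquad
\theta_j:=\Big(\int_0^1K_j(t)q(t)\,dt\Big)^2.
\]

\begin{theorem}\label{thm-limit}
Under assumption~\eqref{fast}, the following statements hold.
\begin{enumerate}
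\item[\rm(a)] $J_j(X^\xi)\to I_1(\xi)$ for every bounded $\xi\in\cX$.
\item[\rm(b)] The sequence $(\theta_j)$ is bounded, and its limit points lie
in $[1/\sqrt2,1]$. Along any subsequence on which $\theta_j\to\theta$, the
functionals $J_j$ have the effective coefficient $\theta$.
\item[\rm(c)] We have $\theta_j\to1$ if and only if
\begin{equation}\label{criterion}
\sup_{0\le t\le1}\sqrt t\,G_j(t)\lra0.
\end{equation}
Provided that the minimizer $\xi^1$ of $I_1$ is not $dL\otimes P$-a.e.~zero,
condition~\eqref{criterion} is also equivalent to
$J_j(X^{\xi^1})-\inf J_j\to0$.
\end{enumerate}
\end{theorem}

The main examples arise by speeding up a single kernel. For them, no
subsequences are needed.

\begin{corollary}\label{cor-scaling}
Let $G$ be a decay kernel with $G(\infty)=0$, and put
\[
G_j(t):=\frac{G(jt)}{\int_0^1G(js)q(s)\,ds},\qquad
H(t):=\int_0^t\frac{G(s)}{\sqrt s}\,ds.
\]
Then~\eqref{fast} holds if and only if $H$ is slowly varying at infinity. If
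$H$ is slowly varying and unbounded, then $\theta_j\to1$. If $H$ is bounded,
then
\[
\theta_j\lra\theta(G):=\frac1{H(\infty)}
\Big(\int_0^\infty\frac{\wt K(r)}{\sqrt r}\,dr\Big)^2,
\]
where $\wt K$ is the unique completely monotone solution of
$G(t)=2\int_0^\infty\wt K(r)\wt K(r+t)r^{-1/2}\,dr$. In this case
$1/\sqrt2\le\theta(G)<1$, and $\theta(G)=1/\sqrt2$ if and only if $G$ is a
single exponential.
\end{corollary}

For $G(t)=(1+t)^{-\alpha}$ there are therefore three regimes. If
$\alpha<1/2$, condition~\eqref{fast} fails. If $\alpha=1/2$, both the
functional and the optimal strategy of~\cite{NS} are asymptotically exact. If
$\alpha>1/2$, the effective coefficient lies strictly between $1/\sqrt2$ and
$1$.

\begin{remark}
The gap has a simple explanation. A strategy $\xi\,dL$ with constant $\xi$
trades most where visits to the barrier cluster, which is when the order book
has had the least time to recover. For $K(t)=e^{-\lambda t}$, the strategy
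that keeps $K*dX$ equal to one on $Z$ instead places a block of size
$1-e^{-\lambda\ell}$ at the end of each excursion of length $\ell$. In the
proofs, $1/\theta$ appears as a limit of averages of
\[
\frac{\Psi(\lambda)+\Psi(\lambda')}{\Psi(\lambda+\lambda')}
\]
over pairs of decay rates. When trading is possible at all times, $q$ is
replaced by $1$ and $\Psi(\lambda)$ by $\lambda$. The ratio is then
identically one, in agreement with~\cite{KMK}.
\end{remark}

\subsection{Nonlinear price impact}\label{sec-nonlinear}

For general $p\ge2$ we use the order book model of~\cite{AFS}. The volume
missing from the book,
\[
D^\lambda_t:=\int_{[0,t]}e^{-\lambda(t-s)}\,dX_s,
\]
recovers at rate $\lambda$ and displaces the price by a multiple of
$g(D^\lambda_t)$, where $g(x):=\operatorname{sign}(x)|x|^{p-1}$. Up to this
multiple, the cost of $X\in\cA_T$ is
\begin{equation}\label{book cost}
\int g(D^\lambda_t)\,dX^{\rm c}_t+\frac1p\sum_{t\ge0}\Delta|D^\lambda_t|^p
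=\lambda\int_0^\infty|D^\lambda_t|^p\,dt.
\end{equation}
Here $X^{\rm c}$ is the continuous part of $X$, and the equality is the chain
rule. We choose the multiple as in
\[
J^\lambda(X):=\frac{\lambda\Psi(\lambda)^{p-1}}{\sqrt{\Gamma(p)}}\,
E\bigg[\int_0^\infty|D^\lambda_t|^p\,dt\bigg]+\cR(X).
\]

\begin{theorem}\label{thm-nonlinear}
Let $p\ge2$ and $\lambda\to\infty$. Then $J^\lambda(X^\xi)\to I_1(\xi)$ for
every bounded $\xi\in\cX$, whereas the functionals $J^\lambda$ have the
effective coefficient $\Gamma(p+1)^{-1/2}$.
\end{theorem}

\section{Proofs}\label{sec-proofs}

We begin with two consequences of the strong Markov property. For a Borel
function $f\ge0$, the optional projection of
$s\mapsto\int_s^\infty f(t-s)\,dL_t$ equals $\int fq\,dt$ on $Z$. Let $A$ be
adapted, right-continuous, and nondecreasing, with $A_{0-}=0$ and with $dA$
carried by $Z$. Integrating out $\zeta$ and using Fubini's theorem, we get
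\begin{equation}\label{projection}
E\bigg[\int_0^\zeta(f*dA)_t\,dL_t\bigg]
=E[A_\zeta]\int_0^\infty f(t)e^{-\delta t}q(t)\,dt.
\end{equation}
If the last integral is finite, this extends to processes $A$ with integrable
variation up to $\zeta$. Next, let $f\ge0$ be nonincreasing and let $\tau$ be
a finite stopping time. Waiting for the first visit to the barrier after
$\tau$ gives
\begin{equation}\label{waiting}
E\bigg[\int_\tau^\infty f(t-\tau)\,dL_t\,\Big|\,\cF_\tau\bigg]
\le\int_0^\infty fq\,dt.
\end{equation}

We solve~\eqref{WH} for a slightly larger class of weights. A \emph{weight}
is a positive, nonincreasing function $w$ on $(0,\infty)$ with
$\sup_{r\le1}\sqrt r\,w(r)<\infty$. A \emph{$w$-factor} of $G$ is a
completely monotone $K$ such that $G(t)=2\int_0^\infty K(r)K(r+t)w(r)\,dr$ for
all $t>0$. By monotone convergence and monotonicity, it satisfies
\begin{equation}\label{factor bounds}
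2\int_0^\infty K^2w\,dr=G(0),\qquad
2\int_a^\infty K^2w\,dr\le2\int_0^\infty K(a+r)^2w(r)\,dr\le G(a).
\end{equation}
In particular, $\int_0^1Kw\,dr<\infty$.

\begin{lemma}\label{lemma-factor}
Let $G$ be a decay kernel and $w$ a weight.
\begin{enumerate}
\item[\rm(a)] If $G(\infty)=0$ or $w$ is integrable, then $G$ has exactly one
$w$-factor.
\item[\rm(b)] Let $G(\infty)=0$, and let $w_j$ be weights with $w_j\to w$
pointwise and $\sup_j\sup_{r\le1}\sqrt r\,w_j(r)<\infty$. Then the
$w_j$-factors of $G$ converge pointwise to its $w$-factor.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K\ne0$ be completely monotone with Bernstein measure $n$, and put
$h(\lambda):=\int_0^\infty e^{-\lambda r}K(r)w(r)\,dr>0$. By uniqueness of
Laplace transforms, $K$ is a $w$-factor of $G$ if and only if $m=2hn$. In
that case $m$ and $n$ are equivalent, and $h<\infty$ holds $m$-a.e. If $K_1$
and $K_2$ are two $w$-factors, then
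\[
\int K_1K_2w\,dr=\int h_2\,dn_1=\int h_1\,dn_2
=\frac14\int\Big(\frac{h_2}{h_1}+\frac{h_1}{h_2}\Big)\,dm\ge\frac{G(0)}2.
\]
With~\eqref{factor bounds} we obtain $\int(K_1-K_2)^2w\,dr\le0$. This proves
uniqueness.

Suppose next that $m$ has finitely many atoms, of masses $m_i>0$, at points
$\lambda_i>0$. We use the variational argument of~\cite{MO}. Let
$M_{il}:=\int_0^\infty e^{-(\lambda_i+\lambda_l)r}w(r)\,dr\in(0,\infty)$. The
function $\sum_{i,l}M_{il}n_in_l-\sum_im_i\log n_i$ has compact sublevel sets
in the open positive orthant. At its minimum we have
$m_i=2n_i\sum_lM_{il}n_l$, which is the equation $m=2hn$.

The general case of (a) and part (b) follow from one compactness argument.
For (a), let $w_j=w$, and let $G_j$ be finite sums of exponentials that
converge to $G$ pointwise on $[0,\infty)$. For (b), let $G_j=G$. Let $K_j$ be
the $w_j$-factor of $G_j$. By~\eqref{factor bounds},
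$K_j(t)^2\le G_j(0)/(2tw_j(t))$. So every subsequence of the convex functions
$K_j$ has a further subsequence that converges pointwise on $(0,\infty)$, and
the limit $K$ is completely monotone. Fix $t>0$ and consider
$\int K_j(r)K_j(r+t)w_j(r)\,dr$. On an interval $[a,R]$ with $0<a<1<R$,
dominated convergence applies. The contribution of $(0,a)$ is at most
$K_j(t)(G_j(0)\int_0^aw_j\,dr)^{1/2}$. The contribution of $(R,\infty)$ is at
most
\[
\min\Big\{\frac{G_j(R)}2,\ K_j(1)^2\int_R^\infty w_j\,dr\Big\}.
\]
The upper limits in $j$ of these two bounds tend to zero as $a\downarrow0$
and $R\uparrow\infty$. Hence $K$ is a $w$-factor of $G$. By uniqueness, the
whole sequence converges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-factor}]
Lemma~\ref{lemma-factor} with $w(r)=e^{-\delta r}q(r)$ gives the existence
and uniqueness of $K$, and the equation $m=2hn$ is~\eqref{scaling}. If
$\delta=0$, neither $m$ nor $n$ charges the origin.

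As in~\cite{AS}, we decompose the cost into its exponential components. For
$X\in\cA_\zeta$ let
\[
\cC_\lambda:=\frac12\iint e^{-\lambda|t-s|}\,dX_s\,dX_t
=\int D^\lambda_{t-}\,dX_t+\frac12\sum_{t\ge0}(\Delta X_t)^2.
\]
Then, by~\eqref{book cost} with $p=2$,
\begin{equation}\label{components}
\cC_G(X)=\int\cC_\lambda\,m(d\lambda),\qquad
\cC_\lambda=\lambda\int_0^\infty(D^\lambda_t)^2\,dt\quad\text{for $\lambda>0$.}
\end{equation}
The product rule gives
$D^\lambda_tD^{\lambda'}_t=\int_{[0,t]}e^{-(\lambda+\lambda')(t-s)}\,dA_s$,
where $dA=(D^\lambda_-+D^{\lambda'}_-+\Delta X)\,dX$. The process $A$ has
integrable variation, $dA$ is carried by $Z$, and
$A_\zeta=\cC_\lambda+\cC_{\lambda'}$. So~\eqref{projection} yields
\[
E\bigg[\int_0^\zeta D^\lambda_tD^{\lambda'}_t\,dL_t\bigg]
=\frac{E[\cC_\lambda]+E[\cC_{\lambda'}]}{\Psi(\delta+\lambda+\lambda')}.
\]
We integrate this identity with respect to $n\otimes n$. The left-hand side
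becomes the right-hand side of~\eqref{isometry}. By symmetry
and~\eqref{scaling}, the right-hand side becomes
$\int E[\cC_\lambda]\,m(d\lambda)=E[\cC_G(X)]$. To justify Fubini's theorem,
apply the same computation first to the variation process of $X$. Then all
terms are nonnegative, and the result is finite because $G$ is bounded.
\end{proof}

To make use of~\eqref{isometry}, we need strategies for which $K*dX$ is
prescribed. We obtain them by topping up the decayed impact at each visit to
the barrier. For exponential decay and deterministic trading times, this is
the mechanism behind the optimal strategy in~\cite{OW}.

\begin{lemma}\label{lemma-refill}
Let $K\ne0$ be completely monotone with $\int_0^1Kq\,dt<\infty$, and let
$t_0\ge0$. There is an adapted, right-continuous, nondecreasing process $N$,
with $N_{0-}=0$ and with $dN$ carried by $Z\cap[t_0,\infty)$, such that a.s.
\[
(K*dN)_t\le1\quad\text{for all $t$,}\qquad
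(K*dN)_t=1\quad\text{for $dL$-a.e.~$t\ge t_0$.}
\]
In particular, $N_t\le1/K(t)$.
\end{lemma}

\begin{proof}
For $\eps\in(0,1)$ put $K_\eps:=K(\eps+\cdot)$, and choose $a>0$ with
$K(\eps+a)\ge(1-\eps)K(\eps)$. Completely monotone functions are log-convex,
so $K_\eps(r+a)\ge(1-\eps)K_\eps(r)$ for all $r\ge0$. For $l=0,1,\dots$ let
$\tau_l$ be the first point of $Z\cap[t_0+la,\infty)$. Let $N^\eps$ be the
step process that jumps at each finite $\tau_l$ by the amount needed to bring
$K_\eps*dN^\eps$ to the value $1$. Between these times $K_\eps*dN^\eps$ is
nonincreasing. Hence the jumps are nonnegative and $K_\eps*dN^\eps\le1$. For
each $t\in Z\cap[t_0,\infty)$, some $\tau_l$ lies in $[t-a,t]$. Therefore
\begin{equation}\label{almost full}
K*dN^\eps\ge K_\eps*dN^\eps\ge1-\eps\qquad\text{on $Z\cap[t_0,\infty)$.}
\end{equation}

We have $N^\eps_t\le1/K(t+1)$, and this bound grows at most exponentially. So
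the family $(N^\eps)$ is bounded in $L^2(e^{-\alpha t}dt\otimes P)$ for some
$\alpha>0$. By Mazur's lemma, there are convex combinations $\bar N^i$ of
$\{N^\eps\,|\,\eps<1/i\}$ that converge in this space and almost everywhere.
The process $N_t:=\inf_{s>t}\limsup_i\bar N^i_s$ is an adapted,
right-continuous version of the limit. Almost surely, $d\bar N^i\to dN$
vaguely on $[0,\infty)$, so $dN$ is carried by the closed set
$Z\cap[t_0,\infty)$. For fixed $\eps$ and large $i$ we have
$K_\eps*d\bar N^i\le1$. It follows that $K_\eps*dN\le1$ at all continuity
points of $N$, and then everywhere by right-continuity. Letting
$\eps\downarrow0$ gives $K*dN\le\Ind{[t_0,\infty)}$.

By~\eqref{projection} with $\delta=\alpha$,
\[
E\bigg[\int_0^\infty e^{-\alpha t}(K*dN)_t\,dL_t\bigg]
=E\bigg[\int_0^\infty\alpha e^{-\alpha t}N_t\,dt\bigg]
\int_0^\infty e^{-\alpha t}Kq\,dt.
\]
The same identity holds for $\bar N^i$, and the right-hand sides converge.
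By~\eqref{almost full}, the left-hand side is thus at least
$E[\int_{t_0}^\infty e^{-\alpha t}\,dL_t]$. Hence $K*dN=\Ind{[t_0,\infty)}$
holds $dL\otimes P$-a.e.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-solution}]
Let $k:=\int_0^\infty e^{-\delta t}Kq\,dt<\infty$. Sending $t\to\infty$
in~\eqref{WH} for the kernel $G+2\gamma$ gives $\gamma=\kappa k$. Let
$X\in\cA_\zeta$ and $\eta:=K*dX$. Since $\zeta$ is independent and
exponential, $E[\int_0^\zeta X_t^2\,dt]=E[X_\zeta^2]/\delta$.
Thus~\eqref{random cost} equals
\[
E[\,\cC_G(X)+\gamma X_\zeta^2\,]
=E[\,\cC_{G+2\gamma}(X)\,]+2\gamma x_0E[X_\zeta-x_0]+\gamma x_0^2.
\]
By~\eqref{projection}, $kE[X_\zeta-x_0]=E[\int_0^\zeta\eta\,dL]$. Together
with~\eqref{isometry}, this shows that~\eqref{random cost} is equal to
\[
x_0^2\big(\gamma-\kappa^2E[L_\zeta]\big)
+E\bigg[\int_0^\zeta(\eta_t+\kappa x_0)^2\,dL_t\bigg].
\]
The price reaches $c$ before $\zeta$ with probability
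$e^{-\Psi(\delta)(z-c)}$, so
$E[L_\zeta]=e^{-\Psi(\delta)(z-c)}/\Psi(\delta)$. Take $N$ from
Lemma~\ref{lemma-refill} with $t_0=0$, and put
$X^*_t:=x_0(1-\kappa N_{t\wedge\zeta})$. For this strategy the last
expectation vanishes. Since $N$ is nondecreasing and $N\le1/\kappa$, the
strategy $X^*$ is monotone, does not change sign, and belongs to $\cA_\zeta$.
If $X$ is another minimizer, then $K*d(X-X^*)=0$ holds $dL\otimes P$-a.e.~up
to $\zeta$. By~\eqref{isometry} and~\eqref{components}, the process
$D^\lambda$ associated with $X-X^*$ vanishes for some $\lambda>0$. Hence
$X=X^*$.
\end{proof}

From now on $\delta=0$. We prepare for the limit theorems with three lemmas,
in which $p\ge2$ is arbitrary. The first shows that $\Psi(\lambda)D^\lambda$
acts as a trading rate in local time, even if $X$ is not absolutely
continuous with respect to $L$.

\begin{lemma}\label{lemma-tracking}
There is a constant $C=C(p,T,\sigma,b)$ such that, for all $X\in\cA_T$ and
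$\lambda\ge1$,
\[
\Big\|X-x_0-\int_0^\cdot\Psi(\lambda)D^\lambda_s\,dL_s\Big\|^p
\le C\lambda^{p/2}E\bigg[\int_0^\infty|D^\lambda_t|^p\,dt\bigg].
\]
\end{lemma}

\begin{proof}
Write $D=D^\lambda$, $\Psi=\Psi(\lambda)$, and $F_t:=e^{-\Psi(S_t-c)}$. Since
$\frac12\sigma^2\Psi^2-b\Psi=\lambda$, It\^o's formula gives
$dF=\lambda F\,dt-\Psi\,dL-\sigma\Psi F\,dB$. Moreover,
$dD=-\lambda D\,dt+dX$ and $(1-F)\,dX=0$. Hence
\[
d\big(D(1-F)\big)=-\lambda D\,dt+\Psi D\,dL+\sigma\Psi DF\,dB.
\]
Combining this with $X_t-x_0=D_t+\lambda\int_0^tD_s\,ds$, we obtain
\[
X_t-x_0-\int_0^t\Psi D_s\,dL_s=D_tF_t+\sigma\Psi\int_0^tD_sF_s\,dB_s.
\]
For the first term on the right we use $0\le F\le1$ and
$|D_T|^p=p\lambda\int_T^\infty|D_t|^p\,dt$. For the second we use
$\Psi\le C\sqrt\lambda$ and the inequalities of Burkholder--Davis--Gundy and
H\"older.
\end{proof}

Let $\mu$ denote the finite measure $dL\otimes P$ on the progressive
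$\sigma$-field of $[0,T]\times\Omega$. A \emph{simple process} is a finite
sum $\sum_ia_i\Ind{[t_i,\infty)}$, where $0\le t_i<T$ and $a_i$ is bounded
and $\cF_{t_i}$-measurable. Simple processes are dense in $L^p(\mu)$,
by~\cite[Lemma 3.2.7]{KS} and truncation. We will also use the Hardy-type
inequality
\begin{equation}\label{Hardy}
E\bigg[\Big(\int_0^T|\xi_t|\,dL_t\Big)^p\bigg]
\le p^pE_c[L_T]^{p-1}\int|\xi|^p\,d\mu.
\end{equation}
It suffices to verify it for bounded $\xi$. With $A_t:=\int_0^t|\xi|\,dL$,
H\"older's inequality gives
$E[A_T^p]=p\int A^{p-1}|\xi|\,d\mu\le p\|\xi\|_{L^p(\mu)}(\int A^p\,d\mu)^{1-1/p}$.
By~\eqref{waiting},
$\int A^p\,d\mu=E[\int_0^T(L_T-L_t)\,d(A_t^p)]\le E_c[L_T]E[A_T^p]$,
and~\eqref{Hardy} follows.

\begin{lemma}\label{lemma-averaging}
Let $f_j\ge0$ be bounded, nonincreasing functions with
$\int_0^tf_jq\,ds\to1$ for all $t>0$. Let $(U^j)$ be bounded in $L^2(\mu)$,
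and let $\psi\in\cX$ be bounded. Then
\[
E\bigg[\int_0^T\psi_t\int_0^tf_j(t-s)U^j_s\,dL_s\,dL_t\bigg]
-\int\psi U^j\,d\mu\lra0.
\]
\end{lemma}

\begin{proof}
Denote the first term by $Q_j(U^j,\psi)$. By~\eqref{projection},
$|Q_j(U,\psi)|\le C\|U\|_{L^1(\mu)}\|\psi\|_\infty$, with $C$ independent of
$j$. So we may truncate and assume that the $U^j$ are uniformly bounded. For
$s<s'<t$ we have $f_j(t-s)\le f_j(s'-s)$. Two applications
of~\eqref{projection} therefore give
$\int(f_j*dL)^2\,d\mu\le2E[L_T](\int_0^Tf_jq\,dt)^2$. It follows that
$|Q_j(U,\psi)|\le C\|U\|_\infty\|\psi\|_{L^2(\mu)}$, and so we may also
assume that $\psi$ is simple.

Fix $a>0$. The times $s$ within distance $a$ of $T$ or of one of the $t_i$
contribute at most $CE_c[L_{2a}]$ to either term. For all other $s$, the
process $\psi$ is constant on $[s,s+a]$. By~\eqref{projection}, the part of
$Q_j$ that comes from these $s$ and from $t\le s+a$ is $\int_0^af_jq\,dt$
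times the corresponding part of $\int\psi U^j\,d\mu$. The part with $t>s+a$
is at most $C\int_a^Tf_jq\,dt$ in absolute value. Now let $j\to\infty$ and
then $a\downarrow0$.
\end{proof}

The third lemma is the usual scheme of $\Gamma$-convergence, adapted to our
setting.

\begin{lemma}\label{lemma-Gamma}
Let $\theta>0$ and $\cE_j:\cA_T\to[0,\infty)$. Suppose that the following two
conditions hold.
\begin{enumerate}
\item[\rm(i)] Whenever $\cE_j(X^j)$ is bounded, there are $\xi^j\in\cX$ with
$\|X^j-X^{\xi^j}\|\to0$ and $\theta\int|\xi^j|^p\,d\mu\le\cE_j(X^j)+o(1)$.
\item[\rm(ii)] For every simple $\xi$, there are $X^j\in\cA_T$ with
$\|X^j-X^\xi\|\to0$ and $\cE_j(X^j)\to\theta\int|\xi|^p\,d\mu$.
\end{enumerate}
Then the functionals $J_j:=\cE_j+\cR$ have the effective coefficient $\theta$.
\end{lemma}

\begin{proof}
The seminorm $\cR^{1/p}$ is dominated by a multiple of $\|\cdot\|$.
By~\eqref{Hardy}, $I_\theta$ is therefore continuous on $L^p(\mu)$, and (ii)
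gives $\limsup_j\inf J_j\le I_\theta(\xi^\theta)$. Now let
$J_j(X^j)-\inf J_j\to0$. Then $\cE_j(X^j)$ and $\cR(X^j)$ are bounded, and
(i) yields
\[
I_\theta(\xi^\theta)\le I_\theta(\xi^j)\le J_j(X^j)+o(1).
\]
Thus both $\inf J_j$ and $I_\theta(\xi^j)$ converge to
$I_\theta(\xi^\theta)$. Clarkson's inequality, the convexity of $\cR$, and
the bound $I_\theta(\frac12(\xi^j+\xi^\theta))\ge I_\theta(\xi^\theta)$ imply
\[
\theta2^{-p}\int|\xi^j-\xi^\theta|^p\,d\mu
\le\tfrac12\big(I_\theta(\xi^j)-I_\theta(\xi^\theta)\big)\lra0.
\]
By~\eqref{Hardy} and (i), $\|X^j-X^{\xi^\theta}\|\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-limit}]
Part (a) is Lemma~\ref{lemma-averaging} with $f_j=G_j$ and $U^j=\psi=\xi$. We
prove (b) and (c) in four steps. Let $m_j$ and $n_j$ be the Bernstein
measures of $G_j$ and $K_j$. Constants $C$ do not depend on $j$, and $j$ is
always taken large.

\medskip\noindent{\bf Step 1: Removing the slow decay rates.}
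By~\eqref{fast}, $G_j(t)\int_{t/2}^tq\,ds\le\int_{t/2}^tG_jq\,ds\to0$. So
$G_j(t)\to0$ for each $t>0$. By~\eqref{WH},
$2K_j(1)^2\int_0^{1/2}q\,ds\le G_j(1/2)\to0$. Since
$(m_j+n_j)([0,R])\le e^R(G_j(1)+K_j(1))$, we can choose $R_j\to\infty$ such
that
\[
\eps_j:=(m_j+n_j)([0,R_j))\lra0.
\]
Define
\[
K'_j(t):=\int_{[R_j,\infty)}e^{-\lambda t}\,n_j(d\lambda),\qquad
\nu_j(d\lambda):=\Ind{\{\lambda\ge R_j\}}\frac{n_j(d\lambda)}{\Psi(\lambda)},
\]
and let $k_j=\int_0^\infty K'_jq\,dt$ be the total mass of $\nu_j$.
By~\eqref{scaling}, $K'_j$ is the factor of the kernel $G'_j$ whose Bernstein
measure is
\begin{equation}\label{m prime}
m'_j(d\lambda)=\nu_j(d\lambda)\int
\frac{2\Psi(\lambda)\Psi(\lambda')}{\Psi(\lambda+\lambda')}\,\nu_j(d\lambda').
\end{equation}
Both marginals of the symmetric measure
$2n_j(d\lambda)n_j(d\lambda')/\Psi(\lambda+\lambda')$ equal $m_j$, and its
restriction to $[R_j,\infty)^2$ has the marginals $m'_j$. Consequently,
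\begin{equation}\label{truncation}
m'_j\le m_j,\qquad0\le G_j-G'_j\le2\eps_j,\qquad0\le K_j-K'_j\le\eps_j.
\end{equation}
Since $q$ is nonincreasing,
$\int_1^\infty e^{-\lambda t}q\,dt\le e^{-R_j}\int_0^\infty e^{-\lambda t}q\,dt$
for $\lambda\ge R_j$. Together with~\eqref{fast} and~\eqref{truncation}, this
gives
\[
\iint\frac{\Psi(\lambda)+\Psi(\lambda')}{\Psi(\lambda+\lambda')}\,
\nu_j(d\lambda)\,\nu_j(d\lambda')
=\int\frac{m'_j(d\lambda)}{\Psi(\lambda)}=\int_0^\infty G'_jq\,dt\lra1.
\]
From $\Psi(\lambda)\sim\sqrt{2\lambda}/\sigma$ and $R_j\to\infty$ we conclude
that
\begin{equation}\label{W}
\iint W\,d\nu_j\,d\nu_j\lra1,\qquad\text{where}\quad
W(\lambda,\lambda'):=\frac{\sqrt\lambda+\sqrt{\lambda'}}{\sqrt{\lambda+\lambda'}}
\in(1,\sqrt2].
\end{equation}
So $k_j^2$ is bounded, with all limit points in $[1/\sqrt2,1]$. The same tail
estimate and~\eqref{truncation} show that $\theta_j-k_j^2\to0$. In Steps 2
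and 3 we assume that $\theta_j\to\theta$, and we verify the conditions of
Lemma~\ref{lemma-Gamma} for $\cE_j(X):=E[\cC_{G_j}(X)]$.

\medskip\noindent{\bf Step 2: Condition (i).}
Since $\Psi$ is subadditive, the fraction in~\eqref{m prime} is at least
$\Psi(R_j)$. Hence $k_j\nu_j\le m_j/\Psi(R_j)$. Let $X\in\cA_T$.
By~\eqref{components}, the bound in Lemma~\ref{lemma-tracking} equals
$CE[\cC_\lambda]$ when $p=2$. We integrate the process in that lemma with
respect to $\nu_j(d\lambda)$ and apply the Cauchy--Schwarz inequality. This
gives
\begin{equation}\label{tracking}
\Big\|k_j(X-x_0)-\int_0^\cdot(K'_j*dX)_s\,dL_s\Big\|^2
\le Ck_j\int E[\cC_\lambda]\,\nu_j(d\lambda)\le\frac{C\cE_j(X)}{\Psi(R_j)}.
\end{equation}
Now suppose that $\cE_j(X^j)$ is bounded, and put $\xi^j:=(K'_j*dX^j)/k_j$.
Then $\|X^j-X^{\xi^j}\|\to0$ by~\eqref{tracking}. By~\eqref{isometry} for
$G'_j$, together with~\eqref{components} and $m'_j\le m_j$,
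\[
k_j^2\int(\xi^j)^2\,d\mu\le E[\,\cC_{G'_j}(X^j)\,]\le\cE_j(X^j).
\]
Since $k_j^2\to\theta$, condition (i) follows.

\medskip\noindent{\bf Step 3: Condition (ii).}
Let $\xi=\sum_ia_i\Ind{[t_i,\infty)}$ be simple. Let $N^{j,i}$ be the process
that Lemma~\ref{lemma-refill} provides for $K_j$ and $t_i$, stopped at $T$.
It is bounded, and stopping preserves the inequality $K_j*dN^{j,i}\le1$. Fix
$i$ and write $N=N^{j,i}$. For $t>T$ we also have
$(K_j*dN)_t\le N_TK_j(t-T)$. Hence, by~\eqref{waiting}
and~\eqref{factor bounds}, for every $a>0$,
\begin{equation}\label{tail}
E\bigg[\int_T^\infty(K_j*dN)_t^2\,dL_t\bigg]
\le E_c[L_a]+\tfrac12G_j(a)E[N_T^2].
\end{equation}
Taking $a=1$ and using~\eqref{isometry}, we get $\cE_j(N)\le C(1+E[N_T^2])$.
We insert this into~\eqref{tracking}, with $x_0=0$, and use
$0\le K'_j*dN\le1$. The result is
\[
k_j^2E[N_T^2]\le2E[L_T^2]+\frac C{\Psi(R_j)}\big(1+E[N_T^2]\big).
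\]
So $E[N_T^2]$ and $\cE_j(N)$ are bounded in $j$. Letting $j\to\infty$ and
then $a\downarrow0$, we see that the left-hand side of~\eqref{tail} tends to
zero. Moreover, by~\eqref{truncation},
\[
0\le\Ind{[t_i,\infty)}-K'_j*dN\le\min\{1,\eps_jN_T\}\qquad\text{$\mu$-a.e.}
\]
The square of this difference has $\mu$-integral at most
$\eps_jE[N_TL_T]\to0$. Now~\eqref{Hardy} and~\eqref{tracking} show that
$\|k_jN-(L-L_{t_i})^+\|\to0$.

Put $X^j:=x_0+k_j\sum_ia_iN^{j,i}\in\cA_T$. We have shown that
$\|X^j-X^\xi\|\to0$. Furthermore, $K_j*dX^j=k_j\xi$ holds $\mu$-a.e.
By~\eqref{isometry} and the vanishing of the left-hand side of~\eqref{tail},
\[
\cE_j(X^j)=k_j^2\int\xi^2\,d\mu+o(1)\lra\theta\int\xi^2\,d\mu.
\]
This proves (ii), and with it part (b).

\medskip\noindent{\bf Step 4: Proof of (c).}
By Step 1, $1-\theta_j=\iint(W-1)\,d\nu_j\,d\nu_j+o(1)$. For $l\in\mathbb Z$
let $\Lambda_l:=[2^l,2^{l+1})$, and put $s_j:=\sup_l\nu_j(\Lambda_l)$. We
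have $W\ge4/3$ on $\Lambda_l\times\Lambda_l$, and
$W-1\le2^{(1-|l-l'|)/2}$ on $\Lambda_l\times\Lambda_{l'}$. Thus
\[
\tfrac13s_j^2\le\iint(W-1)\,d\nu_j\,d\nu_j\le Cs_j,
\]
so that $\theta_j\to1$ if and only if $s_j\to0$. For
$\lambda,\lambda'\ge R_j$, the fraction in~\eqref{m prime} is at most
$C\sqrt\lambda$, and it is at least $2^{l/2}/C$ if
$\lambda,\lambda'\in\Lambda_l$. Therefore
\[
\sqrt t\,G'_j(t)\le Cs_j\sum_{l\in\mathbb Z}\sqrt{2^lt}\,e^{-2^lt}\le Cs_j
\qquad\text{and}\qquad
2^{-l/2}G'_j(2^{-l})\ge\nu_j(\Lambda_l)^2/C.
\]
Only intervals with $l\ge0$ carry mass. By~\eqref{truncation}, $s_j\to0$ is
thus equivalent to~\eqref{criterion}.

Finally, along a subsequence on which $\theta_j\to\theta$, parts (a) and (b)
give
\[
J_j(X^{\xi^1})-\inf J_j\lra I_1(\xi^1)-I_\theta(\xi^\theta).
\]
This limit is zero if $\theta=1$, and it is always at least
$(1-\theta)\int(\xi^1)^2\,d\mu$. The last assertion of (c) follows.
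\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-scaling}]
Here~\eqref{fast} says that
$\int_t^{t'}G(js)q(s)\,ds=o(\int_0^1G(js)q(s)\,ds)$ for all $0<t<t'$. On
bounded intervals, $\sqrt s\,q(s)$ is bounded and bounded away from zero. So
an equivalent condition is $H(jt')-H(jt)=o(H(j))$. As $H$ is monotone, this
is slow variation.

Suppose that $H$ is slowly varying and unbounded. Then
$\sqrt s\,G(s)\le2(H(s)-H(s/2))=o(H(s))$ as $s\to\infty$. Consequently,
\[
\sup_{t\le1}\sqrt t\,G_j(t)\le\frac C{H(j)}\sup_{s\le j}\sqrt s\,G(s)\lra0,
\]
and Theorem~\ref{thm-limit}(c) gives $\theta_j\to1$.

Now let $H$ be bounded. The weights $w_j(r):=q(r/j)/(a_0\sqrt j)$ converge to
$r^{-1/2}$ and satisfy $w_j(r)\le Cr^{-1/2}$ for $r\le j$. By
Lemma~\ref{lemma-factor}, $\wt K$ exists and is unique, and the $w_j$-factors
$\wt K_j$ of $G$ converge to it pointwise. A change of variables
in~\eqref{WH} shows that $K_j$ is a multiple of $\wt K_j(j\,\cdot)$ and that
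\[
\theta_j=\Big(\int_0^j\wt K_jw_j\,dr\Big)^2\Big/\int_0^jGw_j\,dr.
\]
The denominator tends to $H(\infty)$ by dominated convergence. In the
numerator,~\eqref{factor bounds} and the Cauchy--Schwarz inequality give
uniform integrability on $(0,1]$. On $[1,j]$ we use
$G(t)\ge2\wt K_j(t+1)\wt K_j(1)w_j(1)$, which bounds the integrand by the
integrable function $CG(r-1)r^{-1/2}$. Hence $\theta_j\to\theta(G)$.

Let $\wt n$ be the Bernstein measure of $\wt K$, and put
$\nu(d\lambda):=\sqrt{\pi/\lambda}\;\wt n(d\lambda)$. The total mass of $\nu$
is $\int_0^\infty\wt K(r)r^{-1/2}\,dr$. The equation for $\wt K$ reads
$m(d\lambda)=2\wt n(d\lambda)\int\sqrt{\pi/(\lambda+\lambda')}\;\wt n(d\lambda')$,
and so
\[
H(\infty)=\int\sqrt{\pi/\lambda}\;m(d\lambda)=\iint W\,d\nu\,d\nu.
\]
Thus $1/\theta(G)$ is the average of $W$ with respect to $\nu\otimes\nu$, and
it lies in $(1,\sqrt2]$. Since $W=\sqrt2$ only on the diagonal, the average
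equals $\sqrt2$ if and only if $\nu$ is a point mass. The measures $\nu$ and
$m$ are equivalent, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-nonlinear}]
We work along an arbitrary sequence $\lambda\to\infty$. Write
$J^\lambda=\cE^\lambda+\cR$ and $U^\lambda:=\Psi(\lambda)D^\lambda$. For
$X\in\cA_T$, the chain rule gives
$|D^\lambda_t|^p=\int_{[0,t]}e^{-p\lambda(t-s)}\,dA_s$, where $A$ has
integrable variation, $dA$ is carried by $Z$, and
$A_\infty=p\lambda\int_0^\infty|D^\lambda_t|^p\,dt$. By~\eqref{projection},
\begin{equation}\label{p isometry}
\cE^\lambda(X)=\theta^\lambda E\bigg[\int_0^\infty|U^\lambda_t|^p\,dL_t\bigg],
\qquad
\theta^\lambda:=\frac{\Psi(p\lambda)}{p\Psi(\lambda)\sqrt{\Gamma(p)}}
\lra\frac1{\sqrt{\Gamma(p+1)}}.
\end{equation}
Lemma~\ref{lemma-tracking} and the definition of $\cE^\lambda$ give
\begin{equation}\label{p tracking}
\|X-X^{U^\lambda}\|^p\le C\lambda^{-1/2}\cE^\lambda(X).
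\end{equation}
So condition (i) of Lemma~\ref{lemma-Gamma} holds with the rates $U^\lambda$.
For (ii), let $\xi=\sum_ia_i\Ind{[t_i,\infty)}$ be simple. Let $N^i$ be given
by Lemma~\ref{lemma-refill} for $K(t)=\Psi(\lambda)e^{-\lambda t}$ and $t_i$,
stopped at $T$, and put $X:=x_0+\sum_ia_iN^i$. Then $U^\lambda=\xi$ holds
$\mu$-a.e., and $|U^\lambda_t|\le Ce^{-\lambda(t-T)}$ for $t\ge T$.
By~\eqref{waiting}, the times after $T$ contribute at most
$C/\Psi(p\lambda)$ to~\eqref{p isometry}. Now (ii) follows
from~\eqref{p isometry} and~\eqref{p tracking}. This identifies the effective
coefficient.

It remains to consider $X=X^\xi$ for a fixed bounded $\xi$. For integers
$l\ge1$ and $t\le T$,
\[
(U^\lambda_t)^l=\frac{l\Psi(\lambda)}{\Psi(l\lambda)}
\int_0^t\Psi(l\lambda)e^{-l\lambda(t-s)}(U^\lambda_s)^{l-1}\xi_s\,dL_s,
\]
and the constant in front tends to $\sqrt l$. Applying~\eqref{projection}
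inductively, with $|\xi|$ in place of $\xi$, shows that $(U^\lambda)$ is
bounded in $L^l(\mu)$ for every $l$. Lemma~\ref{lemma-averaging} and
induction on $l$ then give
\[
\int\psi\,(U^\lambda)^l\,d\mu\lra\sqrt{l!}\int\psi\,\xi^l\,d\mu
\qquad\text{for all bounded $\psi\in\cX$.}
\]
The logarithm of a standard exponential random variable is infinitely
divisible. Hence there is a random variable $V>0$ with
$E[V^s]=\sqrt{\Gamma(1+s)}$ for all $s\ge0$. It is the exponential functional
of the stable subordinator of index $1/2$; see~\cite{BY}. Taking powers of
$\xi$ for $\psi$, we see that all mixed moments of $(\xi,U^\lambda)$ under
$\mu$ converge to those of $(\xi,\xi V)$, where $V$ is independent of $\xi$.
The limit has exponential moments and is thus determined by its moments. So
the laws converge weakly, and the integrals of continuous functions of
polynomial growth converge as well. By~\eqref{book cost},
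\[
\cE^\lambda(X^\xi)=\frac1{\sqrt{\Gamma(p)}}\int g(U^\lambda)\,\xi\,d\mu
\lra\frac{E[V^{p-1}]}{\sqrt{\Gamma(p)}}\int|\xi|^p\,d\mu=\int|\xi|^p\,d\mu.
\qedhere
\]
\end{proof}

\end{document}
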